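\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\def\one{\mathbf{1}}
\def\R{\mathbb{R}}
\def\ii{\mathrm{i}}
\def\mc{\mathcal}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{What Frozen Eigenvalues Certify for Gradient Tracking over Switching Balanced Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed algorithms over time-varying directed networks are often tuned from the eigenvalues of the network frozen at each instant. We determine what these eigenvalues guarantee. Let $n$ agents switch arbitrarily among strongly connected, weight-balanced digraphs whose nonzero Laplacian eigenvalues have real part at least $\lambda$. The local costs are smooth and possibly non-convex, their average satisfies the Polyak--\L{}ojasiewicz inequality, and the links apply a locally Lipschitz, strongly increasing nonlinearity. For fixed dimension and fixed cost and link constants, we prove that the largest safe step-size of continuous-time gradient tracking is $\Theta(\lambda/n^3)$. Eigenvalue perturbation gives only an exponentially small step-size. Sharpness rests on an explicit weighted digraph that has the Laplacian spectrum of the complete graph, while its mirror graph has algebraic connectivity $O(1/n^2)$. This shows that the two standard notions of algebraic connectivity of a balanced digraph differ by a factor $\Theta(n^2)$ in the worst case. Finally, for every fixed linear protocol of identical agents and as $n\to\infty$, switching among relabelings of this digraph is as harmful as switching among all doubly stochastic networks, connected or not.
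\end{abstract}

\begin{IEEEkeywords}
Distributed optimization, gradient tracking, switching networks, algebraic connectivity, nonlinear links
\end{IEEEkeywords}

\section{Introduction}\label{sec_intro}
Teams of robots, sensors and learning machines exchange data over links that are directed, nonlinear and unreliable. To run an optimization algorithm on such a network, the designer needs a measure of connectivity that fixes a safe step-size. For an undirected network this is the second Laplacian eigenvalue. For a weight-balanced (WB) digraph there are two candidates. The \emph{spectral gap} $\lambda$ is the least real part of a nonzero Laplacian eigenvalue, and it governs a fixed network. The \emph{mirror gap} $\hat\lambda$ is the algebraic connectivity of the symmetrized network, and it remains valid under switching.

Doostmohammadian, Gabidullina and Rabiee \cite{source} propose to work with the first number. They study gradient tracking (GT) with nonlinear links and non-convex local costs over switching WB digraphs, and they locate the eigenvalues of the dynamics frozen at each instant. Their step-size bound is exponentially small in the number of agents. Moreover, stability of every frozen system does not in general imply stability under switching \cite{liberzon}. This leaves a basic question. Do frozen eigenvalues certify convergence at all, and if so, for which step-sizes?

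\textit{Literature review:}
Eigenvalue criteria for identical agents on a fixed network are given in \cite{fax}. The mirror graph was introduced in \cite{olfati} for consensus over switching WB digraphs. The perturbation argument of \cite{source} follows \cite{cai}. Analyses of GT over time-varying networks such as \cite{nedic,alghunaim} assume that products of mixing matrices contract in norm, which is information that eigenvalues do not directly supply. Higher-order consensus protocols are known to lose stability on long directed rings \cite{tegling}, but there the eigenvalues reveal the problem.

The closest work is that of Mehta and Schulman \cite{ms}. For the Laplacian of a doubly stochastic matrix they prove $\hat\lambda\ge\lambda^2/(1800(n+\ln n)^2)$ \cite[Lemma~6]{ms}. They also construct matrices with $\lambda=1$ and edge expansion at most $n^{-1/2}$, which certifies $\hat\lambda\le2n^{-1/2}$. The thesis \cite{mehta} proposes candidates with expansion $O(1/n)$, whose nonnegativity is conjectured there. Expansion is always at least $\lambda/(35n)$ \cite{ms}, so the indicator of a sparse cut cannot certify a ratio $\hat\lambda/\lambda$ below order $1/n$.

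\textit{Contributions:}
\begin{enumerate}
\item Under Assumptions~\ref{ass_cost}--\ref{ass_link} below, GT converges exactly and exponentially for step-sizes up to order $\lambda/n^3$ (Theorem~\ref{thm_conv}). No dwell time, degree bound or upper sector bound is needed.
\item We construct a WB digraph with the spectrum of the complete graph that contains two directed paths of length $\lfloor n/28\rfloor$ with no side links (Theorem~\ref{thm_net}). It follows that the least ratio $\hat\lambda/\lambda$ over weighted WB digraphs is $\Theta(1/n^2)$ (Theorem~\ref{thm_mirror}).
\item For large $n$, switching among relabelings of this digraph makes GT diverge at a step-size of order $\lambda/n^3$ (Theorem~\ref{thm_div}). This happens with linear links and identical quadratic costs, although every frozen system converges for every step-size.
\item For any fixed linear protocol of identical agents, the worst growth exponent over these relabelings tends, as $n\to\infty$, to the worst exponent over all doubly stochastic networks (Theorem~\ref{thm_all}).
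\end{enumerate}
Several tools are classical: the relation between commute times and Kemeny's constant \cite{aldous}, sorted partial sums as Lyapunov functions \cite{hendrickx}, extremal norms \cite{rota}, and wave-packet pseudomodes \cite{trefethen}. Our network adapts finite spectrum assignment for delay systems \cite{manitius} to nonnegative, balanced weights.

\textit{Paper organization:}
Sections~\ref{sec_prob} and \ref{sec_alg} state the problem and the algorithm. Section~\ref{sec_conv} proves convergence. Section~\ref{sec_worst} constructs the worst-case networks, and Section~\ref{sec_con} concludes.

\textit{Notations:}
$\one$ is the all-ones vector, $e_i$ is a coordinate vector, $\otimes$ is the Kronecker product, and $\ii=\sqrt{-1}$. An unmarked norm is Euclidean. A bar denotes the average over the agents, and $\rho(\cdot)$ is the spectral radius.

\section{Optimization Problem Formulation}\label{sec_prob}
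Each of $n\ge2$ agents holds a cost $f_i:\R^p\to\R$. Together they solve
\begin{equation*}
\min_{x\in\R^p}F(x),\qquad F(x)=\frac1n\sum_{i=1}^nf_i(x).
\end{equation*}

\begin{ass}\label{ass_cost}
Each $\nabla f_i$ is $\ell$-Lipschitz. The infimum $F^*$ of $F$ is finite, and $\|\nabla F(x)\|^2\ge2\mu(F(x)-F^*)$ for all $x$, where $0<\mu\le\ell$. We write $Q=\ell/\mu$.
\end{ass}

This is the Polyak--\L{}ojasiewicz inequality \cite{karimi}, imposed on the average only. Neither $f_i$ nor $F$ has to be convex. It covers every strongly convex $F$, and also the test function $F(x)=2x^2+3\sin^2x$ used in \cite{source}.

A network is given by weights $w_{ij}\ge0$, where $w_{ij}>0$ means that $i$ listens to $j$. Its Laplacian is $(Lv)_i=\sum_jw_{ij}(v_i-v_j)$. The network is WB if $\one^\top L=0$. A WB network is strongly connected exactly when the zero eigenvalue of $L$ is simple. In that case, let $\lambda_2,\dots,\lambda_n$ be the other eigenvalues and set
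\begin{equation*}
\lambda(L)=\min_{k\ge2}\re\lambda_k,\qquad
\hat\lambda(L)=\min_{0\ne v\perp\one}\frac{v^\top Lv}{\|v\|^2}.
\end{equation*}

\begin{ass}\label{ass_net}
The Laplacian $L(t)$ is piecewise constant, with finitely many switches in bounded time. Every $L(t)$ is WB and strongly connected, and $\lambda(L(t))\ge\lambda>0$.
\end{ass}

For a set $S$ of nodes, let $w(S)=\sum_{i\in S,j\notin S}w_{ij}$. By balance, the same weight crosses the cut in the other direction. Balance also gives, for all $v\in\R^n$ and $c\in\R$,
\begin{equation}\label{eq_flow}
\sum_{i\in S}(Lv)_i=\sum_{i\notin S,\,j\in S}w_{ij}(v_j-c)+\sum_{i\in S,\,j\notin S}w_{ij}(c-v_j).
\end{equation}
To see this, replace $v$ by $v-c\one$, use $\sum_jw_{ij}=\sum_jw_{ji}$, and cancel the links inside $S$.

\section{The Algorithm over Switching Networks}\label{sec_alg}
We study the dynamics of \cite{source}:
\begin{align}
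\dot x_i&=-\sum_jw_{ij}(t)\big(h(x_i)-h(x_j)\big)-\eta y_i,\label{eq_x}\\
\dot y_i&=-\sum_jw_{ij}(t)\big(h(y_i)-h(y_j)\big)+\frac{d}{dt}\nabla f_i(x_i).\label{eq_y}
\end{align}
Here $\eta>0$ is the step-size, and the link map $h$ acts on each coordinate. The states $x_i(0)$ are arbitrary, and $y_i(0)=\nabla f_i(x_i(0))$.

\begin{ass}\label{ass_link}
The map $h:\R\to\R$ is locally Lipschitz, and $h(u)-h(v)\ge\kappa(u-v)$ whenever $u\ge v$, where $\kappa>0$.
\end{ass}

In the variables $x_i$ and $y_i-\nabla f_i(x_i)$ the vector field is locally Lipschitz, so there is a unique maximal solution. Summing over the agents gives
\begin{equation}\label{eq_track}
\dot{\bar x}=-\eta\bar y,\qquad \bar y=\frac1n\sum_i\nabla f_i(x_i).
\end{equation}

\begin{rem}
The initialization and the link assumption differ from those of \cite{source}. Starting from $y(0)=0$ would leave a constant bias in \eqref{eq_track}. Also, a sector bound alone cannot give exact convergence. Suppose that $h$ is constant on an interval, as a logarithmic quantizer is. Take $f_i(x)=(x-c_i)^2/2$ with distinct $c_i$ in that interval. Then $x_i=c_i$, $y_i=0$ is an equilibrium without consensus.
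\end{rem}

Fix $p,\ell,\mu,\kappa$. We define the \emph{largest safe step-size} $\eta^*(n,\lambda)$ as the supremum of all $\bar\eta$ with the following property. For every $\eta\in(0,\bar\eta)$, every instance of Assumptions~\ref{ass_cost}--\ref{ass_link} and every $x(0)$, all $x_i$ tend to one minimizer of $F$ and all $y_i$ tend to zero.

\section{Cut-based Proof of Convergence}\label{sec_conv}
We first turn the eigenvalue assumption into a bound on every cut. Such a bound is unaffected by switching and by the link map.

\begin{lem}\label{lem_cut}
For every strongly connected WB network and every set $S$ of nodes,
\[
w(S)\ge\lambda(L)\,\frac{|S|\,(n-|S|)}{n(n-1)}.
\]
\end{lem}
\begin{proof}
Let $L^+$ be the inverse of $L$ on the invariant subspace $\one^\perp$, extended by $L^+\one=0$. Put $R_{ij}=(e_i-e_j)^\top L^+(e_i-e_j)$. Since $\sum_{i<j}(e_i-e_j)(e_i-e_j)^\top=nI-\one\one^\top$,
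\begin{equation}\label{eq_kemeny}
\sum_{i<j}R_{ij}=n\tr L^+=n\sum_{k\ge2}\re\frac1{\lambda_k}\le\frac{n(n-1)}{\lambda(L)}.
\end{equation}
Fix $i\ne j$ and let $v=L^+(e_i-e_j)$, so that $Lv=e_i-e_j$. If a node $k\ne i$ maximizes $v$, then $(Lv)_k\le0$ forces every node that $k$ listens to to be a maximizer as well. By strong connectivity, $i$ is a maximizer. In the same way $j$ is a minimizer. Hence $R_{ij}=\max v-\min v\ge0$.

If $i\in S$ and $j\notin S$, then \eqref{eq_flow} with $c=\min v$ gives $1\le w(S)R_{ij}$. Sum over these $|S|(n-|S|)$ pairs and apply \eqref{eq_kemeny}.
\end{proof}

For $v\in\R^n$ define $D(v)=\sum_{i<j}|v_i-v_j|$, and put $\alpha=\kappa\lambda/n^2$. The next lemma shows that the decrease of $D$ controls both the disagreement and the speed of the consensus motion.

\begin{lem}\label{lem_disp}
Let Assumptions~\ref{ass_net} and \ref{ass_link} hold. If $v$ is absolutely continuous and $\dot v=-L(t)h(v)+d(t)$, then for almost every $t$,
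\[
\frac{d}{dt}D(v)\le-\max\big\{2\alpha D(v),\ \|L(t)h(v)\|_1\big\}+D(d).
\]
\end{lem}
\begin{proof}
At almost every $t$, all $v_i$ and $|v_i-v_j|$ are differentiable, and then $v_i=v_j$ implies $\dot v_i=\dot v_j$. Fix such a time and number the nodes so that $v_1\ge\dots\ge v_n$. The vector $u=h(v)$ has the same order. Put $S_k=\{1,\dots,k\}$ and $\Delta_k=u_k-u_{k+1}$. Since the entries of $Lu$ sum to zero,
\[
\frac{d}{dt}D(v)=\sum_{i<j}(\dot v_i-\dot v_j)\le-2\sum_{k=1}^{n-1}\sum_{i\in S_k}(Lu)_i+D(d).
\]
Identity \eqref{eq_flow} with $c=(u_k+u_{k+1})/2$ gives $\sum_{i\in S_k}(Lu)_i\ge w(S_k)\Delta_k$. We bound the resulting sum in two ways. First,
\[
2\sum_kw(S_k)\Delta_k=\sum_{i,j}w_{ij}|u_i-u_j|\ge\|Lu\|_1.
\]
Second, by Lemma~\ref{lem_cut},
\[
2\sum_kw(S_k)\Delta_k\ge\frac{2\lambda}{n^2}\sum_kk(n-k)\Delta_k=\frac{2\lambda}{n^2}D(u)\ge2\alpha D(v).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm_conv}
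Let Assumptions~\ref{ass_cost}--\ref{ass_link} hold, and let
\begin{equation}\label{eq_step}
0<\eta\le\frac{\kappa\lambda}{3\ell}\min\Big\{\frac1{n^3\sqrt p},\ \frac1{2n\sqrt Q}\Big\}.
\end{equation}
Then the solution of \eqref{eq_x}--\eqref{eq_y} exists for all time. There is a minimizer $x^*$ of $F$ such that $\|x_i(t)-x^*\|+\|y_i(t)\|=O(e^{-\eta\mu t/2})$ for every $i$.
\end{theorem}
\begin{proof}
Define
\begin{gather*}
X=\frac1n\sum_{i<j}\|x_i-x_j\|_1,\qquad Y=\frac1n\sum_{i<j}\|y_i-y_j\|_1,\qquad
J=\sum_i\Big\|\sum_jw_{ij}\big(h(x_i)-h(x_j)\big)\Big\|_1,\\
G=\|\nabla F(\bar x)\|,\qquad \Psi=\sqrt{2(F(\bar x)-F^*)/\mu}.
\end{gather*}
Then $\sum_i\|x_i-\bar x\|\le2X$ and $\sum_i\|y_i-\bar y\|\le2Y$. By \eqref{eq_track},
\begin{equation}\label{eq_bias}
\|\bar y-\nabla F(\bar x)\|\le2\ell X/n.
\end{equation}
All derivatives below are taken almost everywhere.

\emph{Disagreement.} Apply Lemma~\ref{lem_disp} to each coordinate of \eqref{eq_x}, and bound the maximum from below by the mean of its two terms. This gives
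\begin{equation}\label{eq_X}
\dot X\le-\alpha X-\frac{J}{2n}+\eta Y.
\end{equation}
For \eqref{eq_y} we use $D(d)\le n\|d\|_1$ and $\|\frac{d}{dt}\nabla f_i(x_i)\|_1\le\ell\sqrt p\,\|\dot x_i\|$. Together with \eqref{eq_bias}, these give
\begin{equation}\label{eq_Y}
\dot Y\le-2\alpha Y+\ell\sqrt p\,\big(J+2\eta Y+\eta nG+2\eta\ell X\big).
\end{equation}

\emph{Optimality.} Smoothness implies $\|\nabla F\|^2\le2\ell(F-F^*)$. Hence $\Psi$ is a Lipschitz function of $\bar x$, and $\mu\Psi\le G\le\sqrt Q\,\mu\Psi$. Where $\Psi>0$,
\begin{equation}\label{eq_Psi}
\dot\Psi=-\frac{\eta\,\nabla F(\bar x)^\top\bar y}{\mu\Psi}\le-\eta G+\frac{2\eta\ell\sqrt Q}{n}X.
\end{equation}
Almost everywhere on $\{\Psi=0\}$ we have $\dot\Psi=G=0$, so the bound holds there too.

\emph{Combination.} Put $\tilde Y=Y/(2n\ell\sqrt p)$ and $V=X+\tilde Y+\Psi$. The terms in $J$ cancel, and \eqref{eq_X}--\eqref{eq_Psi} give
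\[
\dot V\le-\Big(\alpha-\frac{\eta\ell(1+2\sqrt Q)}{n}\Big)X-\big(2\alpha-2(n+1)\ell\sqrt p\,\eta\big)\tilde Y-\frac\eta2G.
\]
By \eqref{eq_step}, the first bracket is at least $\alpha/2$, the second is at least $\alpha$, and $\alpha\ge\eta\mu$. Thus $\dot V\le-\eta\mu V/2$.

So $X$, $Y$, $G$ and, by \eqref{eq_bias}, $\bar y$ are $O(e^{-\eta\mu t/2})$. Since $\dot{\bar x}=-\eta\bar y$, the solution is bounded and therefore global, and $\bar x$ converges at the same rate. Its limit is a minimizer because $\Psi\to0$.
\end{proof}

\section{Worst-Case Networks}\label{sec_worst}
We now show by exact examples that the factor $n^3$ cannot be improved.

\subsection{A Network with the Spectrum of the Complete Graph}
A long directed path acts as a delay, and a delay inside a feedback loop normally creates slow eigenvalues. We remove them with a predictor. An auxiliary line of nodes receives the same input as the path, and a weighted sum of its states reproduces the total stored in the path. This total can then be fed back without attaching any link to the interior of the path. We use two paths, so that their difference decouples from the rest of the network.

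Let $n\ge56$ and set
\begin{gather*}
m=\lfloor n/28\rfloor,\qquad M=n-3m,\qquad \varepsilon=\frac1m,\qquad r=1-\varepsilon,\qquad \beta=\frac1{7m},\qquad \zeta=\beta n-4+\varepsilon>0,\\
k_j=(m-j+1)r^{1-j}-(m-j)r^{-j}=\frac{j-1}{m}\,r^{-j}\qquad(1\le j\le m).
\end{gather*}
The first expression for $k_j$ telescopes, and the second is at most $r^{1-m}<3$. Therefore
\begin{equation}\label{eq_k}
\sum_jk_j=m,\qquad k_j\ge0,\qquad \beta(1+2k_j)\le\varepsilon.
\end{equation}
Split a vector $v\in\R^n$ into two \emph{paths} $a,b\in\R^m$, a \emph{line} $c\in\R^m$, and $M$ \emph{reservoir} entries with mean $\tau$. Define
\begin{equation}\label{eq_u}
u=\frac1n\Big(\sum_{j=1}^m(1+2k_j)c_j+M\tau\Big).
\end{equation}
By \eqref{eq_k}, $u$ is a convex combination of entries of $v$. We define the matrix $W_n$ through $v^+=W_nv$, where
\begin{equation}\label{eq_W}
a_1^+=b_1^+=c_1^+=u,\qquad a_j^+=a_{j-1},\quad b_j^+=b_{j-1},\quad c_j^+=rc_{j-1}+\varepsilon u\qquad(2\le j\le m),
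\end{equation}
and every reservoir entry of $v^+$ equals
\[
\frac1M\Big(a_m+b_m+rc_m+\sum_{j=1}^m\big(\varepsilon-\beta(1+2k_j)\big)c_j+(1-\beta)M\tau+\zeta u\Big).
\]
Each path receives data from the rest of the network only at its first node, and sends data back only from its last node. Put $L_n=I-W_n$.

\begin{theorem}\label{thm_net}
For $n\ge56$, the matrix $W_n$ is doubly stochastic, and $L_n$ has eigenvalues $0,1,\dots,1$. Thus $L_n$ is a strongly connected WB Laplacian with the same spectrum as the complete-graph Laplacian $I-\one\one^\top/n$.
\end{theorem}
\begin{proof}
The entries of $W_n$ are nonnegative by \eqref{eq_k}. In $\one^\top v^+$, the total coefficient of $u$ is $3+(m-1)\varepsilon+\zeta=\beta n$. Substituting \eqref{eq_u} gives $\one^\top v^+=\one^\top v$, so all columns sum to one. The rows in \eqref{eq_W} sum to one. The reservoir rows are identical and all entries of $W_n$ add up to $n$, so these rows also sum to one.

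It remains to show that $W_n$ has no nonzero eigenvalue on $\one^\perp$. Let $W_nv=zv$ with $z\ne0$ and $\one^\top v=0$, where $z$ and $v$ may be complex. Then $a_j=b_j=z^{-j}u$. With the convention $a_0=c_0=0$, we claim that
\[
c_j-c_{j-1}=r^{j-1}(a_j-a_{j-1})\qquad(1\le j\le m).
\]
For $j=1$ this says $c_1=a_1$. For $j=2$, both sides equal $rz^{-1}(c_1-u)$. Each further increase of $j$ multiplies both sides by $r/z$. This proves the claim, and summation by parts gives
\begin{equation}\label{eq_pred}
\sum_jz^{-j}u=\sum_j(m-j+1)(a_j-a_{j-1})=\sum_j(m-j+1)r^{1-j}(c_j-c_{j-1})=\sum_jk_jc_j.
\end{equation}
Hence $2\sum_jk_jc_j=\sum_j(a_j+b_j)$, and \eqref{eq_u} becomes $nu=\one^\top v=0$. It follows that $a=b=c=0$, and then $\tau=0$. The reservoir entries of $v=z^{-1}W_nv$ are all equal, so $v=0$.
\end{proof}

\subsection{The Spectral Gap and the Mirror Gap}
\begin{theorem}\label{thm_mirror}
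Every strongly connected WB network on $n$ nodes satisfies
\[
\frac{2\lambda(L)}{n(n-1)}\le\hat\lambda(L)\le\lambda(L).
\]
For $n\ge56$ we have $\lambda(L_n)=1$ and $\hat\lambda(L_n)\le392\pi^2/n^2$.
\end{theorem}
\begin{proof}
The upper bound is standard. An eigenvector $v$ for $\lambda_k\ne0$ is orthogonal to $\one$, so $\re\lambda_k\,\|v\|^2=\re(v^*Lv)\ge\hat\lambda(L)\|v\|^2$.

For the lower bound, let $v\perp\one$ be real and sorted decreasingly. Put $\Delta_k=v_k-v_{k+1}$ and $S_k=\{1,\dots,k\}$. By balance and Lemma~\ref{lem_cut},
\[
v^\top Lv=\frac12\sum_{i,j}w_{ij}(v_i-v_j)^2\ge\sum_kw(S_k)\Delta_k^2\ge\frac{\lambda(L)}{n(n-1)}\sum_kk(n-k)\Delta_k^2.
\]
By the Cauchy--Schwarz inequality,
\[
n\|v\|^2=\sum_{i<j}(v_i-v_j)^2\le\sum_k\Delta_k^2\sum_{i\le k<j}(j-i)=\frac n2\sum_kk(n-k)\Delta_k^2.
\]
These two displays prove the lower bound.

For $L_n$, take $a_j=-b_j=\sin(\pi j/(m+1))$ and set all other entries to zero. This vector is orthogonal to $\one$. Its Rayleigh quotient is
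\[
1-\frac{\sum_{j\ge2}a_ja_{j-1}}{\sum_ja_j^2}=1-\cos\frac{\pi}{m+1}\le\frac{\pi^2}{2(m+1)^2},
\]
and $m+1>n/28$.
\end{proof}

\begin{rem}
Under Assumption~\ref{ass_net}, the worst-case exponential rate of linear consensus $\dot v=-L(t)v$ is therefore $\Theta(\lambda/n^2)$. The lower bound follows by differentiating $\|v\|^2$ on $\one^\perp$. For the upper bound, alternate $L=\lambda L_n$ and $L^\top$, each for a time $t$. The period map on $\one^\perp$ is symmetric with top eigenvalue $1-2t\hat\lambda(L)+O(t^2)$, so the rate tends to $\hat\lambda(L)$ as $t\to0$.
\end{rem}

\subsection{Divergence with Stable Frozen Dynamics}
Consider the relabelings of nodes that permute the $m$ pairs $\{a_j,b_j\}$ and may exchange the two nodes of any pair. Let $\mc F_n$ be the finite set of Laplacians obtained from $L_n$ in this way. All of them have spectrum $0,1,\dots,1$.

By \eqref{eq_W}, $(a-b)^+=N_0(a-b)$, where $(N_0z)_1=0$ and $(N_0z)_j=z_{j-1}$ for $j\ge2$. A relabeling replaces $N_0$ by $RN_0R^\top$, where $R$ is an arbitrary signed permutation matrix. Let $\mc N$ be the set of these matrices $RN_0R^\top$.

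For $A,B\in\R^{d\times d}$, consider the linear protocol
\begin{equation}\label{eq_prot}
\dot v_i=Av_i-B\sum_jw_{ij}(t)(v_i-v_j),\qquad v_i\in\R^d.
\end{equation}
If $L(t)\in\mc F_n$, the difference $z\in(\R^d)^m$ between the two paths obeys the closed system
\begin{equation}\label{eq_red}
\dot z=\mc A(N(t))z,\qquad \mc A(N)=I\otimes A-(I-N)\otimes B,\qquad N(t)\in\mc N.
\end{equation}

The \emph{growth exponent} of a switched linear system is $\lim_{t\to\infty}t^{-1}\log\sup\|\Phi(t)\|$. Here $\Phi(t)$ is the transition matrix, and the supremum is over piecewise constant signals. Let $g_m$ be the growth exponent of \eqref{eq_red}.

We use the theorem of Berger and Wang \cite{berger}. It states that for a bounded set of square matrices,
\[
\lim_{k\to\infty}\sup\|\Phi_k\cdots\Phi_1\|^{1/k}=\sup_{k\ge1}\,\sup\rho(\Phi_k\cdots\Phi_1)^{1/k},
\]
where the inner suprema are over factors from the set. Apply it to the transition matrices over unit time. For a bounded family of generators, the growth exponent is then the supremum of $T^{-1}\log\rho(\Phi(T))$ over all periodic signals, $T$ being the period.

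\begin{lem}\label{lem_norm}
For every $\gamma>g_m$ there is a norm $|\cdot|_*$ on $(\R^d)^m$ with the following properties.
\begin{enumerate}
\item[(i)] $|(R\otimes I)z|_*\le|z|_*$ for every $R$ in the convex hull of the signed permutation matrices.
\item[(ii)] If $\dot z=\mc A(N(t))z+E(t)$ with $N(t)\in\mc N$ piecewise constant, then
\[
|z(t)|_*\le e^{\gamma t}|z(0)|_*+\int_0^te^{\gamma(t-t')}|E(t')|_*\,dt'.
\]
\end{enumerate}
\end{lem}
\begin{proof}
Let $|z|_*$ be the supremum of $e^{-\gamma t}\|\Phi(t)z\|$ over all $t\ge0$ and all signals. It is finite because $\gamma>g_m$, and it is a norm. Signed permutations preserve the Euclidean norm, and conjugation by them preserves $\mc N$. They are therefore isometries of $|\cdot|_*$, and (i) follows by convexity. Concatenation of signals gives $|\Phi(t)z|_*\le e^{\gamma t}|z|_*$, and (ii) follows by variation of constants.
\end{proof}

\begin{theorem}\label{thm_div}
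There are absolute constants $C,c_0>0$ for which the following holds. Let $n\ge56$, $p=1$, $f_i(x)=\ell x^2/2$, $h(x)=\kappa x$ and $L(t)\in\lambda\mc F_n$.
\begin{enumerate}
\item[(a)] For every $\eta>0$, each frozen system matrix of \eqref{eq_x}--\eqref{eq_y} has a simple zero eigenvalue, and all its other eigenvalues are real and negative.
\item[(b)] If $C/n^3\le\eta\ell/(\kappa\lambda)\le c_0$, there is an eventually periodic switching signal under which $\|(x(t),y(t))\|$ grows exponentially for every $x(0)$ outside a proper linear subspace.
\end{enumerate}
\end{theorem}
\begin{proof}
Rescale time by $\kappa\lambda$ and divide $y$ by $\ell$. This reduces the problem to $\kappa=\lambda=\ell=1$, with step-size $\eta\ell/(\kappa\lambda)$, which we denote by $\delta^3$. In the variables $(x_i,\delta y_i)$ the dynamics is \eqref{eq_prot} with
\[
A=\begin{pmatrix}0&-\delta^2\\0&-\delta^3\end{pmatrix},\qquad B=\begin{pmatrix}1&0\\ \delta&1\end{pmatrix}.
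\]
Triangularizing $L$ shows that the frozen eigenvalues are those of $A$, once, and those of $A-B$, repeated $n-1$ times. They are $0$, $-\delta^3$ and the roots of $(s+1)^2+\delta^3s$. This proves (a).

For (b), we first show that $g_m\ge\delta^2/10$ when $\delta$ is small and $\delta m$ is large. All implied constants below are absolute. Suppose instead that $g_m<\gamma:=\delta^2/10$, and take the norm of Lemma~\ref{lem_norm}.

\emph{Step 1: Two bounds on the norm.} For $\xi\in\R^2$ put $\nu(\xi)=|\one\otimes\xi|_*$, and let $\nu_0=\nu(e_1)+\nu(e_2)$. The convex hull in Lemma~\ref{lem_norm}(i) is closed under products. It contains $\one\one^\top/m$ and all diagonal matrices with entries in $[-1,1]$. Hence, for every $z$ and all coefficients $q_j\in[-1,1]$,
\begin{equation}\label{eq_sandwich}
\nu\Big(\frac1m\sum_jq_jz_j\Big)\le|z|_*\le\nu_0\max_j\|z_j\|_\infty.
\end{equation}

\emph{Step 2: A growing wave.} Put $\omega=1-e^{-\ii\delta}$. Let $\varrho$ be the root of $\varrho^2+\delta\varrho=\omega/\delta$ that tends to $e^{\ii\pi/4}$ as $\delta\to0$. Direct substitution gives
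\[
(A-\omega B)\xi=s\xi,\qquad \xi=(1,-\varrho)^\top,\qquad s=-\omega+\delta^2\varrho.
\]
As $\delta\to0$, $\re s/\delta^2\to1/\sqrt2-1/2>1/5$. We choose $c_0\le1$ so small that $\delta^3\le c_0$ implies
\[
\sigma:=\re s\ge\delta^2/5,\qquad |\varrho|\le2,\qquad \im\varrho\ge1/2.
\]
Since $m\ge n/56$, a large $C$ makes $\delta m$, and hence $m$, as large as we need.

\emph{Step 3: Keeping the wave inside the path.} Fix a smooth $\chi:\R\to[0,1]$ that vanishes outside $(1/4,3/4)$ and equals one on $[3/8,5/8]$. For $j\in\mathbb Z$ define
\[
\chi_j(t)=\chi\big((j-t)/m\big),\qquad z_j(t)=\chi_j(t)\re\big(e^{\ii\delta j+st}\xi\big).
\]
For an integer $k\ge0$ and $t\in[k,k+1]$, all nonzero $z_j(t)$ have $k+1\le j\le k+m$. Place $z_j(t)$, for $j$ in this window, at position $j$ modulo $m$. This defines a smooth curve $z(t)$ in $(\R^2)^m$. On $[k,k+1)$, let $N(t)\in\mc N$ be the shift along the ordering $k+1,\dots,k+m$. Since $z_k(t)=0$, we have $(N(t)z)_j=z_{j-1}$ throughout the window. Therefore $\dot z=\mc A(N(t))z+E$, where
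\[
E_j=\re\Big(e^{\ii\delta j+st}\big[\dot\chi_j\,\xi+(\chi_j-\chi_{j-1})e^{-\ii\delta}B\xi\big]\Big).
\]
Now $\dot\chi_j=O(1/m)$, $\chi_j-\chi_{j-1}=-\dot\chi_j+O(1/m^2)$, and $e^{-\ii\delta}B=I+O(\delta)$. The leading terms cancel, and \eqref{eq_sandwich} gives $|E(t)|_*=O(\delta/m+1/m^2)\,\nu_0e^{\sigma t}$. Since $\sigma-\gamma\ge\delta^2/10$, Lemma~\ref{lem_norm}(ii) yields
\begin{equation}\label{eq_up}
\limsup_{t\to\infty}\frac{|z(t)|_*}{\nu_0e^{\sigma t}}=O\Big(\frac1{\delta m}\Big).
\end{equation}

\emph{Step 4: The wave has large norm.} At any time, $\chi_j=1$ on some $m'\ge m/5$ consecutive indices. Put $\theta_j=\delta j+t\im s$. Take $q_j=\cos(\theta_j-\psi)$ on these indices, and $q_j=0$ elsewhere. The geometric sum of $e^{2\ii\theta_j}$ over these indices is $O(1/\delta)$, so
\[
\frac1m\sum_jq_jz_j=\frac{m'}{2m}e^{\sigma t}\Big(\re(e^{\ii\psi}\xi)+O\Big(\frac1{\delta m}\Big)\Big).
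\]
The choices $\psi=0$ and $\psi=-\pi/2$ produce $\re\xi=(1,-\re\varrho)^\top$ and $\im\xi=(0,-\im\varrho)^\top$. The bounds on $\varrho$ give $\nu_0\le\nu(\re\xi)+6\nu(\im\xi)$, so one of these two vectors has $\nu$-norm at least $\nu_0/7$. By \eqref{eq_sandwich},
\[
\frac{|z(t)|_*}{\nu_0e^{\sigma t}}\ge\frac1{70}-O\Big(\frac1{\delta m}\Big).
\]
For large $\delta m$ this contradicts \eqref{eq_up}. Hence $g_m\ge\delta^2/10$.

\emph{Step 5: The prescribed initialization.} By the Berger--Wang theorem, some periodic signal gives \eqref{eq_red} a period map with spectral radius above one. Let $Z$ be the real invariant subspace of this map that belongs to its eigenvalues of modulus at most one. It is a proper subspace, and every state outside it grows exponentially under that signal.

The initialization places the reduced state in $Z_0=\{y=x\}$, and the map from $x(0)\in\R^n$ to $Z_0$ is linear and onto. Fix $N\in\mc N$. At a point of $Z_0$ we have $\frac{d}{dt}(y-x)=-(I-N)x$. Since $I-N$ is invertible, $Z_0+\mc A(N)Z_0$ is the whole reduced space. So $e^{t_0\mc A(N)}Z_0\not\subset Z$ for some $t_0\ge0$, as otherwise differentiation at $t_0=0$ would put the whole space inside $Z$. Running $N$ for time $t_0$ and then the periodic signal proves (b).
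\end{proof}

The example extends to any $p$ by taking $f_i(x)=\ell\|x\|^2/2$. Theorems~\ref{thm_conv} and \ref{thm_div} therefore determine the largest safe step-size. If $n$ exceeds an absolute constant and $n^4\ge4Q$, then
\begin{equation*}
\frac{1}{3\sqrt p}\cdot\frac{\kappa\lambda}{\ell n^3}\ \le\ \eta^*(n,\lambda)\ \le\ C\,\frac{\kappa\lambda}{\ell n^3}.
\end{equation*}

\begin{rem}
For $\lambda<1$, the instance in Theorem~\ref{thm_div} meets the Hessian, network and link conditions of \cite{source}. It thus disproves the assertion in \cite[Remark~2]{source} that left-half-plane frozen eigenvalues suffice for convergence over time-varying topologies.
\end{rem}

\subsection{General Linear Protocols}
The loss of spectral information is not specific to GT. For a bounded family $\mc L$ of WB Laplacians, let $g(\mc L)$ be the growth exponent of \eqref{eq_prot} on the disagreement subspace $\{\sum_iv_i=0\}$. Let $\mc D_k$ be the set of all $I-P$ with $P$ a $k\times k$ doubly stochastic matrix. This set includes disconnected networks and the network with no links.

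\begin{theorem}\label{thm_all}
For all fixed $A,B\in\R^{d\times d}$,
\[
\lim_{n\to\infty}g(\mc F_n)=\sup_{k\ge2}g(\mc D_k).
\]
\end{theorem}
\begin{proof}
The difference between the two paths depends only on the disagreement, and $\mc F_n\subset\mc D_n$. Hence $g_m\le g(\mc F_n)\le g(\mc D_n)$. It suffices to prove $g(\mc D_k)\le\liminf_mg_m$ for each fixed $k$.

Let $q=\lfloor m/k\rfloor\ge1$. Assign each of $k$ types to $q$ positions, and leave the remaining positions without a type. Let $H\in\{0,1\}^{m\times k}$ be the indicator matrix of this assignment, and put $U=H^\top/q$. Then $UH=I$. The matrix $HU$ averages within types and sets the untyped positions to zero, so it lies in the convex hull of the signed permutation matrices.

Let $P$ be a $k\times k$ permutation matrix. For each cycle of $P$, list its types $q$ times over, so that each type follows the one it listens to. Concatenate these lists and append the untyped positions. This orders the $m$ positions and so defines $N\in\mc N$. The entry $(UNH)_{ij}$ is the fraction of positions of type $i$ whose predecessor has type $j$. Only the first position of each list can have a wrong or missing predecessor, so $UNH$ is within $1/q$ of $P$ in every entry. By Birkhoff's theorem, every doubly stochastic $P$ is then entrywise within $1/q$ of some $P'$ in the convex hull of $\{UNH:N\in\mc N\}$.

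Take $\gamma>g_m$, and give $(\R^d)^k$ the norm $|z|_H=|Hz|_*$, omitting factors $\otimes I$. For $N\in\mc N$ we have $\mc A(UNH)=U\mc A(N)H$. By Lemma~\ref{lem_norm}, as $t\downarrow0$,
\[
|z+t\mc A(UNH)z|_H=\big|HU\big(I+t\mc A(N)\big)Hz\big|_*\le\big(1+\gamma t+O(t^2)\big)|z|_H.
\]
This inequality passes to convex combinations. Writing $e^{t\mc A(P')}=\lim_j(I+t\mc A(P')/j)^j$, we obtain $|e^{t\mc A(P')}z|_H\le e^{\gamma t}|z|_H$.

Now fix a periodic signal in $\mc D_k$, with period $T$ and period map $\Phi$. Replace each of its finitely many matrices $P$ by $P'$, and let $\Phi'$ be the new period map. Then $\rho(\Phi')\le e^{\gamma T}$ for every $\gamma>g_m$, so $\rho(\Phi')\le e^{g_mT}$. As $m\to\infty$ we have $\Phi'\to\Phi$, and therefore $T^{-1}\log\rho(\Phi)\le\liminf_mg_m$. The Berger--Wang theorem completes the proof.
\end{proof}

\section{Conclusions}\label{sec_con}
\subsection{Concluding Remarks}
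Under Assumptions~\ref{ass_cost}--\ref{ass_link}, frozen Laplacian eigenvalues do certify exact convergence of GT over arbitrarily switching WB digraphs. With the other constants fixed, they certify a step-size of order $\lambda/n^3$, and no larger order. For linear consensus they certify a rate of order $\lambda/n^2$, and again no more. Knowing the whole spectrum does not improve these worst-case orders, because the extremal networks have the spectrum of the complete graph.

\subsection{Future Directions}
Our extremal networks are weighted and dense, the constants are not optimized, and the diverging signal comes with no quantitative bound on its dwell time. It would be useful to know how the safe step-size grows when a dwell time is imposed. We also leave open whether the factor $\sqrt p$ in Theorem~\ref{thm_conv} is needed, and whether the order $\lambda/n^3$ remains safe for reaching stationary points without the Polyak--\L{}ojasiewicz inequality.

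\end{document}
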